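\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hyp}{{}_2F_1}
\newcommand{\deff}{d_{\mathrm{eff}}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Exact Spectral Decomposition of Neural Tangent Kernels for Simple ReLU Networks with Arbitrary Input Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We diagonalize the neural tangent kernel (NTK) of a 2-layer ReLU network with random hidden weights, for Gaussian inputs with any positive definite covariance matrix. All nonlinear eigenfunctions are expressed by solutions of one ordinary differential equation, and each eigenvalue is given by the behavior of the solution at zero and at infinity. We derive elementary approximations to the eigenvalues and eigenfunctions, whose relative errors depend only on the degree and the effective dimension. A parallel expansion holds for the Fisher information matrix at every width.
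\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns the neural tangent kernel (NTK) \citep{Jacot} and the Fisher information matrix of a bias-free 2-layer ReLU network in which only the output layer is trained. There are $m$ hidden units with independent $N(0,1/m)$ weights. The input $x\in\R^d$, $d\ge2$, follows $N(0,\Sigma)$, where $\Sigma$ is an arbitrary positive definite matrix.

For $\Sigma=I$, \citet{TIT} found an approximate spectral decomposition of the Fisher information. Theorem~1 of \citet{Source} is its counterpart for the NTK. It writes the kernel as three groups of terms, built from $|x|$, from $x_l$, and from quadratic forms divided by $|x|$, plus a remainder with small trace. In that isotropic case the remainder can be resolved by spherical harmonics \citep{Bach,Bietti}. This method rests on rotation invariance, and \citet{HTT} list the dependence on that symmetry as a limitation of the theory.

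Less is known for general $\Sigma$. The Gaussian kernel, which factorizes over coordinates, was diagonalized by \citet{Zhu}. \citet{WL} bound the eigenvalues of smooth inner-product kernels up to constant factors, and \citet{PXZ} study monomial activations under power-law covariance. \citet{Karkada} propose an approximate eigensystem made of Hermite polynomials, and prove it in the limits of a wide Gaussian kernel and of rapidly decaying Taylor coefficients. For ReLU, \citet{Basri} treat piecewise constant densities on the circle. The work closest to ours is \citet{Lobo}. It takes $\Sigma$ to be a multiple of the identity plus a rank-one matrix, and obtains the linear eigenfunctions and an approximation to the top one. To our knowledge, no complete decomposition of the ReLU kernel was known for any non-scalar $\Sigma$.

We give such a decomposition, without remainder, for every $\Sigma$. Apart from the linear functions, the eigenfunctions and eigenvalues are
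\[
F(x)\propto|x|^{1-L}H(x)\det E(\Sigma_x),\qquad
\lambda=\Bigl(\frac{E(0)}{2\pi E_\infty}\Bigr)^2\prod_i\sigma_i^{\ell_i}.
\]
Here the $\sigma_i$ are the distinct eigenvalues of $\Sigma$, and $H$ is a harmonic polynomial of degree $\ell_i$ on the $i$th eigenspace, with $L=\sum_i\ell_i$ even. The matrix $\Sigma_x$ is the compression of $\Sigma$ to the hyperplane orthogonal to $x$. The function $E$ solves an explicit Fuchsian equation, and $E_\infty$ is its leading coefficient at infinity.

As for Lam\'e functions, some coefficients of the equation are fixed by counting zeros and are not given in closed form. We therefore also prove elementary two-sided bounds for every eigenvalue. For instance, suppose that $\Sigma$ is diagonal with distinct entries, and let $\deff=\tr\Sigma/\|\Sigma\|$. Then there is an eigenpair that agrees with
\[
\frac{x_\alpha x_\beta}{|x|}
\quad\text{and}\quad
\frac{\sigma_\alpha\sigma_\beta}{2\pi(\tr\Sigma+2\sigma_\alpha+2\sigma_\beta)}
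\]
up to factors $1+O(1/\deff)$, uniformly in $x$ and regardless of the condition number of $\Sigma$. Consequences for learning are discussed in Section~\ref{sec:implication}.

\section{Preliminaries}

We first fix the model, its Fisher information and its NTK, and then introduce the differential equation. Vectors are rows and $|x|$ is the Euclidean norm. We write $\bar x=x/|x|$, and $d\bar x$ is the uniform probability measure on the unit sphere.

\subsection{A simple ReLU network}

Let $\phi(t)=\max\{t,0\}$, and let $W\in\R^{d\times m}$ have independent $N(0,1/m)$ entries. The network computes $f_v(x)=\phi(xW)v^T$ with $v\in\R^m$, and its output is observed with standard Gaussian noise. The input law is $p_X=N(0,\Sigma)$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(p_X)$.

After a rotation we may take $\Sigma$ diagonal. Let $0<\sigma_1<\dots<\sigma_p$ be its distinct eigenvalues, with multiplicities $d_1,\dots,d_p$, and split $x=(x^{(1)},\dots,x^{(p)})$ accordingly. For $x\ne0$, let $\Sigma_x$ be the symmetric operator on $x^\perp$ obtained by restricting the quadratic form of $\Sigma$. Cramer's rule gives
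\begin{equation}\label{cramer}
\det(uI-\Sigma_x)=\det(uI-\Sigma)\;\bar x(uI-\Sigma)^{-1}\bar x^T .
\end{equation}

\subsection{Fisher information matrix and neural tangent kernel}

The Fisher information of $v$ is $J=\E_x[\phi(xW)^T\phi(xW)]$. With $Z\sim N(0,I_d)$, the NTK and its operator on $L^2(p_X)$ are
\[
k(x,y)=\E[\phi(xZ^T)\phi(yZ^T)],\qquad Kf(x)=\langle k(x,\cdot),f\rangle .
\]
By \citet{ChoSaul}, with $t=\bar x\bar y^T$,
\begin{equation}\label{arccos}
k(x,y)=\frac{xy^T}{4}+k_{\rm e}(x,y),\qquad
k_{\rm e}(x,y)=\frac{|x||y|}{2\pi}\bigl(\sqrt{1-t^2}+t\arcsin t\bigr).
\end{equation}

Put $s=d/2+1$ and $Tg(x)=\E[\phi(xZ^T)g(Z)]$. Let $Y$ be a spherical harmonic of even degree $e$. The Funk--Hecke formula \citep[see][Appendix~D]{Bach} shows that $T$ multiplies $|x|Y(\bar x)$ by
\begin{equation}\label{tau}
\tau_e=(-1)^{e/2-1}\frac{\Gamma(s)\Gamma(\alpha)}{2\pi\Gamma(\alpha+s)},
\qquad \alpha=\frac{e-1}{2}.
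\end{equation}

\subsection{A differential equation}

For a vector $\ell=(\ell_1,\dots,\ell_p)$ of nonnegative integers, let $\mathcal Y_\ell$ be the span of the products $\prod_iH_i(x^{(i)})$, where $H_i$ is a homogeneous harmonic polynomial of degree $\ell_i$. We consider only those $\ell$ for which $\mathcal Y_\ell\neq\{0\}$ and $L=\sum_i\ell_i$ is even. In particular $\ell_i\le1$ when $d_i=1$. Fix a basis of each $\mathcal Y_\ell$ that is orthonormal for $d\bar x$. Set
\begin{gather*}
\sigma_0=0,\qquad b_0=-\frac d2,\qquad b_i=\ell_i+\frac{d_i}{2}\quad(1\le i\le p),\\
\kappa=\frac{1-L}{2},\qquad Q(u)=\prod_{i=1}^p(u-\sigma_i).
\end{gather*}
Our equation, with real parameters $c_0,\dots,c_{p-2}$, is
\begin{equation}\label{ode}
E''+\sum_{i=0}^p\frac{b_i}{u-\sigma_i}\,E'+\frac{V(u)}{uQ(u)}\,E=0,
\qquad V(u)=\kappa^2u^{p-1}+\sum_{h=0}^{p-2}c_hu^h .
\end{equation}
The parameters are selected by the following version of Klein's oscillation theorem \citep[cf.][]{Volkmer88}. Subsection~\ref{sec:klein} contains a proof.

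\begin{lemma}\label{klein}
For each $\ell$ and each vector $\nu=(\nu_1,\dots,\nu_{p-1})$ of nonnegative integers, there is exactly one $V$ for which \eqref{ode} has a nonzero solution $E=E_{\ell,\nu}$ that is real analytic on $(0,\infty)$ and has exactly $\nu_j$ zeros in $I_j=(\sigma_j,\sigma_{j+1})$ for $1\le j<p$. This solution is unique up to a constant factor, and $E(\sigma_i)\ne0$ for $i\ge1$. The finite limits
\[
E(0)=\lim_{u\downarrow0}E(u),\qquad E_\infty=\lim_{u\to\infty}\frac{E(u)}{u^\kappa\log u}
\]
exist.
\end{lemma}

For $p=1$ the equation is hypergeometric, and we need some classical facts about that case \citep[15.4.20, 15.4.21, 15.6.1, 15.8.1]{DLMF}. Let $\alpha\in\{-\frac12,\frac12,\frac32,\dots\}$, $B>\max\{0,2\alpha\}$, and $G_{\alpha,B}(u)=\hyp(\alpha,\alpha;B;1-u)$. Then
\begin{gather}
G_{\alpha,B}(0)=\frac{\Gamma(B)\Gamma(B-2\alpha)}{\Gamma(B-\alpha)^2},\qquad
\lim_{u\to\infty}\frac{G_{\alpha,B}(u)}{u^{-\alpha}\log u}=\frac{\Gamma(B)}{\Gamma(\alpha)\Gamma(B-\alpha)},\label{gauss}\\
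\hyp(\alpha,B-\alpha;B;-\eta)=(1+\eta)^{-\alpha}G_{\alpha,B}\Bigl(\frac1{1+\eta}\Bigr)\qquad(\eta>-1).\label{pfaff}
\end{gather}
If $\alpha>0$, then $G_{\alpha,B}>0$ on $(0,\infty)$.

\section{Findings}

Let $\mathcal B$ consist of the following functions $F$, each with an attached number $\mu_F$.
\begin{itemize}
\item[(a)] For $1\le l\le d$, the function $F(x)=x_l/\sqrt{\Sigma_{ll}}$, with $\mu_F=\sqrt{\Sigma_{ll}}/2$.
\item[(b)] For each $\ell$, each basis element $H$ of $\mathcal Y_\ell$ and each $\nu$, with $E=E_{\ell,\nu}$,
\begin{equation}\label{defF}
\begin{split}
F(x)&\propto|x|^{1-L}H(x)\det E(\Sigma_x),\qquad\|F\|=1,\\
\mu_F&=(-1)^{L/2-1}\frac{E(0)}{2\pi E_\infty}\prod_{i=1}^p\sigma_i^{\ell_i/2}.
\end{split}
\end{equation}
\end{itemize}
Here $\det E(\Sigma_x)$ is the product of the values of $E$ at the $d-1$ eigenvalues of $\Sigma_x$. The \emph{degree} of $F$ is $1$ in case (a). In case (b) it is $n=L+2N$, where $N=\sum_j\nu_j$.

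\begin{theorem}\label{main}
For every positive definite $\Sigma$, the family $\mathcal B$ is orthonormal in $L^2(p_X)$ and every $\mu_F$ is finite and nonzero. Each $F\in\mathcal B$ satisfies
\begin{equation}\label{svd}
\E\bigl[\phi(xZ^T)F(Z\Sigma^{1/2})\bigr]=\mu_FF(x)
\end{equation}
and is an eigenfunction of $K$ with eigenvalue $\lambda_F=\mu_F^2$. Moreover,
\begin{equation}\label{mercer}
k(x,y)=\sum_{F\in\mathcal B}\lambda_FF(x)F(y),
\end{equation}
where the series converges absolutely and uniformly on bounded sets.
\end{theorem}

Subsection~\ref{sec:main} gives the proof.

The theorem extends at once in two directions. First, the inner product of two positively homogeneous functions of degree one is the same for all centered elliptical laws with covariance $\Sigma$. Hence it holds for all these laws. Second, hidden weights with covariance $\Sigma'/m$ are covered by replacing $x$ with $x(\Sigma')^{1/2}$.

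\begin{example}
For $\Sigma=I$ we have $p=1$, $F\propto|x|^{1-n}H(x)$ and $\lambda_F=\tau_n^2$, which is the known isotropic spectrum. Degrees $0$, $1$ and $2$ are the three groups of \citet{Source}. For the spiked covariance of \citet{Lobo} we have $p=2$, and \eqref{ode} is Heun's equation.
\end{example}

We next estimate the eigenpairs. Fix $F$ of degree $n\ge2$ and put $a=(n-1)/2$. Let $z_1,\dots,z_N$ be the zeros of $E$ in $(\sigma_1,\sigma_p)$. List the points $\sigma_1,\dots,\sigma_p,z_1,\dots,z_N$ as $\xi_1<\dots<\xi_{p+N}$. Give $\sigma_i$ the weight $b_i$ and each $z_j$ the weight $2$, and call the weight of $\xi_i$ $\beta_i$. Define
\begin{gather*}
P=\prod_i\sigma_i^{\ell_i}\prod_jz_j^2,\qquad
M=\sum_i\beta_i\xi_i=\frac{\tr\Sigma}{2}+\sum_i\ell_i\sigma_i+2\sum_jz_j,\\
B_-(\sigma)=\sum_i\beta_i\min\{\xi_i/\sigma,1\},\qquad
B_+(\sigma)=\sum_i\beta_i\max\{\xi_i/\sigma,1\},\\
\Upsilon(B,\sigma)=\frac{\Gamma(a)\Gamma(B-2a)}{\sigma^a\,\Gamma(B-a)}\qquad(B>2a),
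\end{gather*}
and let $\Upsilon(B,\sigma)=\infty$ for $B\le2a$. Since $\sum_i\beta_i=n+d/2$, we have $B_+(\sigma)>2a$ for all $\sigma$, and $B_-(\sigma)>2a$ at least for $\sigma\le\sigma_1$.

\begin{theorem}\label{bounds}
Let $F\in\mathcal B$ have degree $n\ge2$.

{\rm(i)} For every $\sigma>0$,
\[
\frac{P}{4\pi^2}\Upsilon(B_+(\sigma),\sigma)^2\le\lambda_F\le\frac{P}{4\pi^2}\Upsilon(B_-(\sigma),\sigma)^2 .
\]
Both bounds are equalities when $\Sigma=\sigma I$.

{\rm(ii)} Put
\[
\lambda^\circ=\frac{\Gamma(a)^2P}{4\pi^2M^{n-1}},\qquad
F^\circ(x)=\frac{H(x)}{|x|^{n-1}}\prod_{j=1}^Nx(\Sigma-z_jI)^{-1}x^T .
\]
Then $\lambda_F\ge\lambda^\circ$. If $2n<\deff$ and $\delta=(1-2n/\deff)^{-a}$, then
\[
\lambda^\circ\le\lambda_F\le\delta^2\lambda^\circ,\qquad
F(x)=C\psi(x)F^\circ(x),
\]
where $C$ is a constant and $1\le\psi(x)\le\delta$ for all $x\neq0$.
\end{theorem}

The proof is in Subsection~\ref{sec:bounds}. When $\nu=0$ there are no $z_j$, so the bounds are completely explicit. Otherwise each $z_j$ lies in a known gap of the spectrum of $\Sigma$.

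\begin{example}
Let $\Sigma$ have simple spectrum. In degree $2$, the pairs $(F^\circ,\lambda^\circ)$ are those displayed in the Introduction for $\alpha<\beta$, together with
\[
\frac1{|x|}\sum_l\frac{x_l^2}{\sigma_l-z}
\quad\text{and}\quad
\frac{z^2}{2\pi(\tr\Sigma+4z)}
\]
for one point $z$ in each of the $d-1$ gaps.
\end{example}

The single eigenvalue of degree $0$ is estimated directly.

\begin{proposition}\label{top}
The eigenvalue $\lambda_0$ of degree $0$ satisfies
\[
\frac{\tr\Sigma}{2\pi}+\frac{\tr(\Sigma^2)}{4\pi\tr\Sigma}\le\lambda_0\le
\frac{\tr\Sigma}{2\pi}+\Bigl(\frac14-\frac1{2\pi}\Bigr)\sigma_p .
\]
\end{proposition}

\begin{proof}
The eigenfunction of degree $0$ has constant sign and $k_{\rm e}\ge0$. By Schur's test, $\lambda_0$ is the operator norm of $k_{\rm e}$. The series $\sqrt{1-t^2}+t\arcsin t=1+t^2/2+\cdots$ has nonnegative coefficients with sum $\pi/2$, so
\[
\frac{(xy^T)^2}{4\pi|x||y|}\le k_{\rm e}(x,y)-\frac{|x||y|}{2\pi}
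\le\Bigl(\frac14-\frac1{2\pi}\Bigr)\frac{(xy^T)^2}{|x||y|}.
\]
The Rayleigh quotient of $|x|$ gives the lower bound. For the upper bound, the kernel $|x||y|$ has norm $\tr\Sigma$. The norm of the kernel $(xy^T)^2/(|x||y|)$ is the supremum of $\E[(xAx^T)^2/|x|^2]$ over matrices $A$ of unit Frobenius norm. This expectation is at most $\E|xA|^2\le\sigma_p$.
\end{proof}

For $\Sigma=I$, the lower bound is the coefficient $(2d+1)/4\pi$ of \citet{Source}.

\section{Relation to the Spectral Decomposition of Fisher Information}

Let $W_{*i}$ be the $i$th column of $W$. For $F\in\mathcal B$, define $v_F\in\R^m$ by $(v_F)_i=F(W_{*i}^T\Sigma^{1/2})$. The next statement extends the expansion of \citet{TIT} and the limits of \citet{HTT} to all covariances and all degrees. Below, $\lambda_j(\cdot)$ is the $j$th largest eigenvalue, with $\lambda_j(J)=0$ for $j>m$.

\begin{proposition}
For every $m$ and $W$, we have $J=\sum_{F\in\mathcal B}\lambda_Fv_F^Tv_F$. As $m\to\infty$, $v_Fv_{F'}^T\to\delta_{FF'}$ in probability. Furthermore,
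\begin{gather*}
\E_W\|f_{v_F}-\mu_FF\|^2\le\frac{(d+2)\sigma_p}{2m},\\
\E_W\sum_j\bigl(\lambda_j(J)-\lambda_j(K)\bigr)^2\le\frac{(\tr\Sigma)^2+2\tr(\Sigma^2)}{4m}.
\end{gather*}
\end{proposition}

\begin{proof}
Since $J_{ij}=k(W_{*i}^T\Sigma^{1/2},W_{*j}^T\Sigma^{1/2})$, the expansion follows from \eqref{mercer}. Put $Z_i=\sqrt m\,W_{*i}^T$. By homogeneity, $v_Fv_{F'}^T$ is an average of $m$ independent variables with mean $\langle F,F'\rangle$, and the law of large numbers applies.

Similarly, $f_{v_F}$ is the average of the functions $\phi(xZ_i^T)F(Z_i\Sigma^{1/2})$, whose mean is $\mu_FF$ by \eqref{svd}. As $\|\phi(\cdot\,Z^T)\|^2=Z\Sigma Z^T/2$, the expected squared norm of each term is at most
$\frac{\sigma_p}2\E[|Z|^2F(Z\Sigma^{1/2})^2]=\sigma_p(d+2)/2$.

The last bound is a standard argument \citep[cf.][]{KG}. The nonzero eigenvalues of $J$ are those of the average $K_m$ of the operators $\phi(\cdot\,Z_i^T)\otimes\phi(\cdot\,Z_i^T)$. Its mean is $K$, so $\E\|K_m-K\|_{\rm HS}^2\le\E[(Z\Sigma Z^T)^2]/(4m)$. The Hoffman--Wielandt inequality bounds the sum in question by $\|K_m-K\|_{\rm HS}^2$.
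\end{proof}

\section{Implication of the Spectral Decomposition}\label{sec:implication}

At infinite width, write the network as $g_\theta=\sum_F\theta_F\sqrt{\lambda_F}\,F$. The Kullback--Leibler divergence between the models with parameters $\theta$ and $\hat\theta$ is $\frac12\sum_F\lambda_F(\theta_F-\hat\theta_F)^2$. Under gradient flow, the error in $\theta_F$ therefore decays at the rate $\lambda_F$. Theorem~\ref{bounds} gives this rate to relative accuracy $O(n^2/\deff)$ in all degrees with $n^2\le\deff/4$.

The concentration of the spectrum on degrees at most $2$ survives anisotropy. The sum of $P$ over the $d(d+1)/2-1$ functions of degree $2$ is at least
\[
\frac{(\tr\Sigma)^2+\tr(\Sigma^2)}{2}-\sum_{i\le p}\sigma_i^2+\sum_{i<p}\sigma_i^2
\ge\frac{(\tr\Sigma)^2-\sigma_p^2}{2}.
\]
Each of them has $2M\le\tr\Sigma+4\sigma_p$, so their eigenvalues sum to at least $(\tr\Sigma-4\sigma_p)/4\pi$. Degree $1$ contributes $\tr\Sigma/4$, degree $0$ contributes at least $\tr\Sigma/2\pi$, and $\tr K=\tr\Sigma/2$. Hence
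\[
\frac1{\tr K}\sum_{\deg F\le2}\lambda_F\ge\frac12+\frac3{2\pi}-\frac{2}{\pi\deff}
>0.977-\frac{0.64}{\deff}.
\]

Finally, $\lambda^\circ$ has the product form predicted by \citet{Karkada}, with two corrections. The trace of $\Sigma$ is replaced by $2M$. Also, some factors $\sigma_i^2$ are replaced by squares $z_j^2$ of points that lie strictly between eigenvalues of $\Sigma$.

\section{The proof of main results}

The proofs use several classical ideas. Diagonalizing an integral operator through a differential operator follows \citet{SP}. Sphero-conal coordinates and their commuting operators are treated in \citet{Kuznetsov} and \citet{Volkmer06}. The additional variable in Lemma~\ref{key} is modeled on the extension of \citet{CS}.

\subsection{Proof of Lemma~\ref{klein}}\label{sec:klein}

Put $w(u)=\prod_{i=0}^p|u-\sigma_i|^{b_i}$ and $\omega=w/|uQ|$. Let $\varepsilon_j=(-1)^{p-j}$ be the sign of $Q$ on $I_j$.

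We begin with the local behavior of solutions. The exponents of \eqref{ode} at $0$ are $0$ and $s>0$. Since $\sum_{i=0}^pb_i=L=1-2\kappa$, the growth exponent at infinity is the double root $\kappa$. Thus the two limits exist for every solution. At $\sigma_i$ with $i\ge1$ we have $b_i>0$, so the Frobenius recursion shows that the analytic solutions are the multiples of one solution $E_1$ with $E_1(\sigma_i)=1$. For the second solution $E_2=E_1\int du/(wE_1^2)$, the product $wE_2'$ has a nonzero limit. Hence a solution on one side of $\sigma_i$ is analytic at $\sigma_i$ if and only if $wE'\to0$ there.

It follows that solutions analytic on the closures of the $I_j$ can be rescaled and joined to a solution analytic on $(0,\infty)$, unique up to a factor. This settles the case $p=1$, and we assume $p\ge2$.

On $I_j$ consider the Sturm--Liouville problem
\[
-(wE')'/\omega-\varepsilon_jVE=\Lambda E,\qquad wE'\to0\text{ at both ends}.
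\]
Its weights are comparable to those of a Jacobi operator, so its spectrum is discrete. The eigenvalues are simple and, counting from $0$, the eigenfunction with index $h$ has exactly $h$ zeros \citep[Section~14]{Weidmann}. Let $\Lambda_j(c)$ be the eigenvalue with index $\nu_j$. We must show that the continuous functions $\Lambda_1,\dots,\Lambda_{p-1}$ have exactly one common zero $c\in\R^{p-1}$.

Two distinct choices of $V$ differ by a polynomial of degree at most $p-2$, which has no zero in some $I_j$. By the min--max principle they give different values of $\Lambda_j$. This proves uniqueness.

For existence, let $e_j$ be the midpoint of $I_j$, and consider for $0\le\theta\le1$ the system
\begin{equation}\label{homotopy}
(1-\theta)\Lambda_j(c)-\theta\varepsilon_jV(e_j)=0\qquad(1\le j<p).
\end{equation}
At $\theta=1$ the left side is an invertible affine map of $c$. By homotopy invariance of the Brouwer degree, it suffices to show that the solutions are bounded uniformly in $\theta$.

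The eigenvalue $\Lambda_j(c)$ is at least a weighted mean of $-\varepsilon_jV$ over $I_j$. So at a solution there are $y_j\in I_j$ with $\varepsilon_jV(y_j)\ge0$. The product $\prod_{h\ne j}(y_j-y_h)$ has sign $-\varepsilon_j$, and the divided difference of $V$ satisfies
\[
\kappa^2\sum_jy_j+c_{p-2}=\sum_j\frac{V(y_j)}{\prod_{h\ne j}(y_j-y_h)}\le0 .
\]
In particular $c_{p-2}\le0$.

Suppose that $|c|\to\infty$ along a sequence of solutions. We may assume that $\theta$ converges and that $V/|c|\to\hat V\neq0$. The limit $\hat V$ has degree at most $p-2$, and its coefficient of $u^{p-2}$ is nonpositive. The min--max principle, with test functions supported near a minimum point, gives $\Lambda_j(c)/|c|\to\inf_{I_j}(-\varepsilon_j\hat V)$. Thus
\[
(1-\theta)\sup_{I_j}\varepsilon_j\hat V+\theta\varepsilon_j\hat V(e_j)=0\qquad(1\le j<p).
\]
If $\theta>0$, this forces a zero of $\hat V$ in each of the $p-1$ open intervals, which is impossible. If $\theta=0$, each $I_j$ contains a point where $\varepsilon_j\hat V<0$. The divided difference at these points shows that the coefficient of $u^{p-2}$ is positive, again a contradiction. \qed

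\subsection{Proof of Theorem~\ref{main}}\label{sec:main}

We show that the functions in \eqref{defF} are complete and that they satisfy \eqref{svd}. Both steps use the following change of variables.

Let $A$ be $\{1,\dots,p\}$ or $\{0,\dots,p\}$. For positive $(t_i)_{i\in A}$, put $R=\sum_it_i$. The function $\sum_it_i/(u-\sigma_i)$ has one zero $u_j$ between any two consecutive poles $\sigma_j,\sigma_{j+1}$. These zeros and $R$ form a coordinate system, with
\begin{equation}\label{coord}
t_i=R\,\frac{\prod_j(\sigma_i-u_j)}{\prod_{h\in A\setminus\{i\}}(\sigma_i-\sigma_h)} .
\end{equation}
Write $\partial_i=\partial/\partial t_i$ and $\Theta=\sum_it_i\partial_i$, and put
\[
\Omega_{ih}=t_it_h(\partial_i-\partial_h)^2+(b_it_h-b_ht_i)(\partial_i-\partial_h),\qquad
\Omega=\sum_{i<h}\Omega_{ih}.
\]
By \eqref{coord}, $\partial_{u_j}=\sum_i\gamma_i\partial_i$ with $\gamma_i=t_i/(u_j-\sigma_i)$. Since $t$ is affine in $u_j$, we also have $\partial_{u_j}^2=\sum_{i,h}\gamma_i\gamma_h\partial_i\partial_h$. Using $\sum_i\gamma_i=0$, we obtain
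\begin{equation}\label{sep}
\partial_{u_j}^2+\sum_{i\in A}\frac{b_i}{u_j-\sigma_i}\,\partial_{u_j}
=-\sum_{i<h}\frac{\Omega_{ih}}{(u_j-\sigma_i)(u_j-\sigma_h)} .
\end{equation}
Here and below, coefficients stand to the left of derivatives. Expanding the definition of $\Omega$ gives
\begin{equation}\label{casimir}
\Omega=R\sum_{i\in A}(t_i\partial_i^2+b_i\partial_i)-\Theta\Bigl(\Theta-1+\sum_{i\in A}b_i\Bigr).
\end{equation}
Finally, if $t_i=|x^{(i)}|^2$ for $i\ge1$ and $H\in\mathcal Y_\ell$, then
\begin{equation}\label{laplace}
\Delta_x\bigl(H(x)\Phi(t)\bigr)=4H(x)\sum_{i=1}^p(t_i\partial_i^2+b_i\partial_i)\Phi .
\end{equation}

Let $\mathcal F_{\rm e}\subset L^2(p_X)$ be the subspace of even functions that are positively homogeneous of degree one.

\begin{lemma}\label{complete}
The functions in \eqref{defF} form an orthonormal basis of $\mathcal F_{\rm e}$.
\end{lemma}

\begin{proof}
Put $q(x)=x\Sigma^{-1}x^T$. Integrating over the radius shows that, on $\mathcal F_{\rm e}$, $\langle f,g\rangle$ is a constant multiple of $\int fg\,q^{-s}d\bar x$. Expand in spherical harmonics in each block $x^{(i)}$. This writes $\mathcal F_{\rm e}$ as the orthogonal sum, over $\ell$ and the basis elements $H$, of the spaces
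\[
\mathcal F_H=\{H(x)R^\kappa G(t):\ G\text{ homogeneous of degree }0\}\cap L^2(p_X),
\]
where $A=\{1,\dots,p\}$ and $R=|x|^2$. If $p=1$, then $G$ is constant and we are done.

Let $p\ge2$, fix $H$, and regard $G$ as a function on the simplex $R=1$. There the inner product has density proportional to $q^{-s}\prod_it_i^{b_i-1}$, with
\[
q=\sum_it_i/\sigma_i=\prod_ju_j\Big/\prod_i\sigma_i .
\]
By \eqref{coord}, $t$ is an affine function of the elementary symmetric functions of the $u_j$. So the Jacobian is a constant multiple of the Vandermonde determinant $D(u)$, and on the box $\prod_jI_j$ the density is proportional to $D(u)\prod_j\omega(u_j)$. By \eqref{cramer}, the eigenvalues of $\Sigma_x$ are the $u_j$ together with $d_i-1$ copies of each $\sigma_i$. Thus \eqref{defF} corresponds to $G\propto\prod_jE(u_j)$.

\emph{Commuting operators.} Define
\[
S_j=-u_jQ(u_j)\Bigl(\partial_{u_j}^2+\sum_{i=0}^p\frac{b_i}{u_j-\sigma_i}\partial_{u_j}\Bigr)-\kappa^2u_j^{p-1},
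\]
and define $C_0,\dots,C_{p-2}$ by the Vandermonde system $S_j=\sum_hu_j^hC_h$.

For $j\ne j'$, the operator $S_j$ commutes with $S_{j'}$ and with $u_{j'}$. Hence
$\sum_{h,h'}u_j^hu_{j'}^{h'}[C_h,C_{h'}]=0$.
The same sum vanishes for $j=j'$ by antisymmetry. Inverting the Vandermonde matrix twice shows that the $C_h$ commute.

Since $w$ vanishes at the ends of $I_j$, the operator $S_j$ is symmetric for $\omega(u_j)du_j$ on functions smooth up to the ends. By Cramer's rule, $D(u)C_h$ is a combination of the $S_j$ in which the coefficient of $S_j$ does not involve $u_j$. So $C_h$ is symmetric on functions smooth on the closed box.

By \eqref{sep}, $S_j$ is the value at $u=u_j$ of the polynomial
\[
S(u)=\sum_{1\le i<h}\frac{uQ(u)\,\Omega_{ih}}{(u-\sigma_i)(u-\sigma_h)}
+\frac d2\sum_{i\ge1}\frac{Q(u)\,t_i\partial_i}{u-\sigma_i}-\kappa^2u^{p-1}.
\]
As $\Theta G=0$, its coefficient of $u^{p-1}$ acts as $\Omega-\kappa^2$. On the simplex we have $\prod_j(u-u_j)=\sum_it_iQ(u)/(u-\sigma_i)$, and therefore
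\begin{equation}\label{Ch}
\sum_hu^hC_h=S(u)-\Bigl(\sum_i\frac{t_iQ(u)}{u-\sigma_i}\Bigr)(\Omega-\kappa^2).
\end{equation}
Thus the $C_h$ have polynomial coefficients in $t$. They preserve the space $\mathcal A$ of functions analytic on the closed simplex.

\emph{An elliptic operator.} Let $\mathcal L=q\Delta-d\,(x\Sigma^{-1})\cdot\nabla$. On functions homogeneous of degree one, restricted to the sphere, it equals $q^s\operatorname{div}(q^{1-s}\nabla)-q$, with the spherical gradient and divergence. This operator is elliptic, has analytic coefficients, and is self-adjoint for $q^{-s}d\bar x$. It commutes with the orthogonal group of each block. So $\mathcal F_H$ is an orthogonal sum of finite-dimensional eigenspaces of $\mathcal L$, consisting of functions analytic on $\R^d\setminus\{0\}$.

For such an eigenfunction $f$, the factor $G$ lies in $\mathcal A$. To see this, choose unit vectors $\zeta_i$ with $H(\zeta_1,\dots,\zeta_p)\ne0$. The function $f(r_1\zeta_1,\dots,r_p\zeta_p)$ is analytic for $r\neq0$ and has parity $(-1)^{\ell_i}$ in $r_i$. It is divisible by $r_i^{\ell_i}$, because polynomials of degree less than $\ell_i$ in $x^{(i)}$ have no harmonic component of degree $\ell_i$. Its quotient by $\prod_ir_i^{\ell_i}$ is then analytic in the variables $t_i=r_i^2$. Conversely, each $G\in\mathcal A$ gives an analytic $f$.

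Setting $u=0$ in \eqref{Ch} gives
$C_0/Q(0)=q(\Omega-\kappa^2)-\frac d2\sum_it_i\partial_i/\sigma_i$.
Together with \eqref{casimir} and \eqref{laplace}, this yields on $R=1$
\[
\mathcal L(HR^\kappa G)=H\cdot\Bigl(\frac{4C_0}{Q(0)}-d\sum_i\frac{\ell_i}{\sigma_i}\Bigr)G .
\]
So the eigenspaces of $C_0$ in $\mathcal A$ are finite-dimensional and have dense span. Each of them has a basis of joint eigenfunctions of the commuting symmetric operators $C_h$.

\emph{Conclusion.} A joint eigenfunction with eigenvalues $c_h$ solves \eqref{ode} in each $u_j$ and is analytic on the closed box. The solutions analytic on the closure of $I_j$ form a space of dimension at most one. So the function is a multiple of $\prod_jE_{\ell,\nu}(u_j)$ for some $\nu$. Conversely, each such product is a joint eigenfunction. Different $\nu$ give different $c$, and hence orthogonal products.
\end{proof}

\begin{lemma}\label{key}
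For $F$ as in \eqref{defF}, we have $E(0)E_\infty\neq0$, and \eqref{svd} holds.
\end{lemma}

\begin{proof}
We drop the normalizing constant of $F$ and write $F^*(x)=F(x\Sigma^{1/2})$. For $\eta|x|^2>-1$, the matrix
\[
\Sigma(x,\eta)=\Sigma^{1/2}(I+\eta x^Tx)^{-1}\Sigma^{1/2}
=\Sigma-\frac{\eta\,y^Ty}{1+\eta|x|^2},\qquad y=x\Sigma^{1/2},
\]
is positive definite. Hence
\[
U(x,\eta)=(1+\eta|x|^2)^\kappa H(x)\det E\bigl(\Sigma(x,\eta)\bigr)
\]
is real analytic there. This function connects $F$ with $F^*$, and we can compute its harmonic components.

\emph{The two ends.} Let $|x|=1$. As $\eta\to\infty$, the eigenvalues of $\Sigma(x,\eta)$ tend to $0$ and to those of $\Sigma_x$. As $\eta\downarrow-1$, the largest eigenvalue is $|y|^2/(1+\eta)+O(1)$, and the others tend to those of $\Sigma_y$. Also $H(y)=H(x)\prod_i\sigma_i^{\ell_i/2}$. Therefore, boundedly in $x$,
\begin{equation}\label{ends}
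\begin{split}
\lim_{\eta\to\infty}\eta^{-\kappa}U(x,\eta)&=E(0)F(x),\\
\lim_{\eta\downarrow-1}\frac{U(x,\eta)}{-\log(1+\eta)}&=E_\infty F^*(x)\prod_i\sigma_i^{-\ell_i/2}.
\end{split}
\end{equation}

\emph{An equation for $U$.} Let $\eta>0$, $t_0=1/\eta$ and $A=\{0,\dots,p\}$. We have
\[
\det\bigl(\Sigma-u(I+\eta x^Tx)\bigr)=u\eta\det(\Sigma-uI)\sum_{i=0}^p\frac{t_i}{u-\sigma_i}.
\]
So the eigenvalues of $\Sigma(x,\eta)$ are the coordinates $u_0,\dots,u_{p-1}$ and $d_i-1$ copies of each $\sigma_i$. Thus $t_0^\kappa U$ is a constant multiple of $H\Phi$, where $\Phi=R^\kappa\prod_{j=0}^{p-1}E(u_j)$.

By \eqref{sep} and \eqref{ode}, the polynomials in $u$
\[
\sum_{0\le i<h}\frac{uQ(u)\,\Omega_{ih}\Phi}{(u-\sigma_i)(u-\sigma_h)}
\qquad\text{and}\qquad V(u)\Phi
\]
agree at the $p$ points $u_j$. Their degrees are at most $p-1$, so they coincide. Their leading coefficients give $\Omega\Phi=\kappa^2\Phi$. Since $\kappa(\kappa-1+L)=-\kappa^2$, equations \eqref{casimir} and \eqref{laplace} yield
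\begin{equation}\label{pde}
\bigl(\Delta_x+4t_0\partial_0^2-2d\,\partial_0\bigr)(t_0^\kappa U)=0 .
\end{equation}
This equation does not involve $\Sigma$ and is rotation invariant.

\emph{Harmonic components.} Near $\eta=0$ write $U=\sum_{j\ge0}\eta^jU_j(x)$. Here $U_j$ is a homogeneous polynomial of degree $L+2j$, and $U_0=H\det E(\Sigma)$. By \eqref{pde},
\[
\Delta U_{j+1}=-4(j-\kappa)(j-\kappa+s)U_j .
\]
Let $Y$ be a spherical harmonic of even degree $e$, and put $g_j=\int U_jY\,d\bar x$. Then
\[
(L+2j+2-e)(L+2j+e+d)\,g_{j+1}=-4(j-\kappa)(j-\kappa+s)\,g_j .
\]
If $e<L$, then $g_0=0$ and so all $g_j$ vanish.

If $e\ge L$, put $j_0=(e-L)/2$, $\alpha=(e-1)/2$ and $B=2\alpha+s$. By degree, $g_j=0$ for $j<j_0$. For $j=j_0+h$ the recursion reads
\[
(h+1)(h+B)g_{j+1}=-(h+\alpha)(h+\alpha+s)g_j .
\]
Consequently
\[
\int U(\bar x,\eta)Y(\bar x)\,d\bar x=g_{j_0}\,\eta^{j_0}\,\hyp(\alpha,B-\alpha;B;-\eta)
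\]
for small $\eta$, and by analyticity for all $\eta>-1$. Take the two limits \eqref{ends}, using \eqref{gauss}, \eqref{pfaff} and $j_0-\alpha=\kappa$. We obtain
\begin{align*}
E(0)\int FY\,d\bar x&=g_{j_0}\frac{\Gamma(B)\Gamma(s)}{\Gamma(\alpha+s)^2},\\
E_\infty\prod_i\sigma_i^{-\ell_i/2}\int F^*Y\,d\bar x&=(-1)^{j_0}g_{j_0}\frac{\Gamma(B)}{\Gamma(\alpha)\Gamma(\alpha+s)} .
\end{align*}
For $Y=H$ we have $g_{j_0}=\det E(\Sigma)\ne0$. Hence $E(0)\neq0$ and $E_\infty\ne0$. Comparison with \eqref{tau} now gives
\[
\tau_e\int F^*Y\,d\bar x=\mu_F\int FY\,d\bar x
\]
for $e\ge L$. For $e<L$ both integrals vanish by \eqref{ends}. As $F$ and $F^*$ are even, we conclude that $TF^*=\mu_FF$, which is \eqref{svd}.
\end{proof}

We can now finish the proof of Theorem~\ref{main}. For the linear functions, \eqref{svd} is the identity $\E[\phi(xZ^T)Z_l]=x_l/2$. For any $F\in\mathcal B$ and $z\in\R^d$, \eqref{svd} gives
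\[
\E_{y\sim p_X}[\phi(yz^T)F(y)]=(TF^*)(z\Sigma^{1/2})=\mu_FF^*(z).
\]
Hence $KF=\mu_FTF^*=\mu_F^2F$. By \eqref{arccos}, $k(x,\cdot)$ is the sum of a linear function and an element of $\mathcal F_{\rm e}$. By Lemma~\ref{complete}, $\mathcal B$ is an orthonormal basis of the space of such sums, and $K$ vanishes on its orthogonal complement. Mercer's theorem on the sphere with the measure $q^{-s}d\bar x$, followed by homogeneity, gives \eqref{mercer}. \qed

\subsection{Proof of Theorem~\ref{bounds}}\label{sec:bounds}

We divide out the zeros of $E$ and compare the quotient with a hypergeometric function.

\emph{Step 1: removing the zeros.} The $z_j$ are ordinary points of \eqref{ode}, so they are simple zeros. Put $\tilde E=E/\prod_j(u-z_j)$, with the sign of $E$ chosen so that $\tilde E>0$ on $[\sigma_1,\sigma_p]$. Then $\tilde E(u)\sim E_\infty u^{-a}\log u$ at infinity. Theorem~\ref{main} and \eqref{cramer} give
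\begin{equation}\label{reduced}
\lambda_F=\frac{P}{4\pi^2}\Bigl(\frac{\tilde E(0)}{E_\infty}\Bigr)^2,\qquad
F(x)\propto F^\circ(x)\det\tilde E(\Sigma_x).
\end{equation}
Let $p'=p+N$. Substitution in \eqref{ode} shows that $\mathcal M\tilde E=0$, where
\[
\mathcal M=\partial_u^2+\Bigl(-\frac d{2u}+\sum_{i=1}^{p'}\frac{\beta_i}{u-\xi_i}\Bigr)\partial_u
+\frac1u\sum_{i=1}^{p'}\frac{\gamma_i}{u-\xi_i}
\]
for some constants $\gamma_i$ with $\sum_i\gamma_i=a^2$. Indeed, the coefficient of order zero has only simple poles, at $0$ and the $\xi_i$. At infinity it is asymptotic to $(\kappa^2+N(N-1)+LN)/u^2=a^2/u^2$. Recall also that $\sum_i\beta_i=2a+s$.

\emph{Step 2: positivity and monotonicity.} Let $\tilde w=u^{-d/2}\prod_i|u-\xi_i|^{\beta_i}$. For a smooth function $\chi$ on $(0,\infty)$, put $[\chi]=\tilde w(\tilde E'\chi-\tilde E\chi')$. This is continuous and vanishes at every $\xi_i$, and elsewhere
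\begin{equation}\label{wronski}
[\chi]'=-\tilde w\tilde E\,\mathcal M\chi .
\end{equation}
By Rolle's theorem, $\mathcal M\chi$ has a zero in each of the $p'-1$ gaps between the $\xi_i$. For $\chi=u^{-\rho}$ with $\rho$ real,
\[
h_\rho(u):=u^{\rho+2}\mathcal M\chi=\rho(\rho+s)+\sum_i\frac{(\gamma_i-\rho\beta_i)u}{u-\xi_i},
\qquad h_\rho(\infty)=(\rho-a)^2 .
\]
The values at $0$ and $\infty$ cannot both vanish. So $h_\rho\prod_i(u-\xi_i)$ is a nonzero polynomial of degree at most $p'$.

For $\rho=0$ this polynomial has leading coefficient $a^2$, and its zeros are $0$ and one point in each gap. Thus $h_0<0$ on $(0,\xi_1)$. By \eqref{wronski}, $\tilde E'<0$ to the left of $\xi_1$ for as long as $\tilde E$ is positive. Hence $\tilde E>0$ on $(0,\xi_1)$.

For $\rho=a$ the polynomial has degree $p'-1$, with one zero in each gap, and $h_a(0)>0$. Thus $h_a<0$ on $(\xi_{p'},\infty)$. By \eqref{wronski}, $u^a\tilde E$ increases there for as long as it is positive. Hence $\tilde E>0$ on all of $(0,\infty)$.

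The function $r=-u\tilde E'/\tilde E$ is therefore analytic on $(0,\infty)$. The expansions at the two singular ends give $r(0+)=0$ and $r(\infty)=a$. We claim that
\begin{equation}\label{monotone}
r\text{ is increasing and }r(u)/u\text{ is decreasing.}
\end{equation}
If $r$ were not monotone, it would take some value $\rho$ at two points different from the $\xi_i$. Then $[u^{-\rho}]=\tilde w\tilde Eu^{-\rho-1}(\rho-r)$ would have $p'+2$ zeros. By Rolle's theorem $h_\rho$ would have $p'+1$ zeros, which is impossible. So $r$ is increasing and positive.

If $r/u$ were not monotone, it would take some value $\rho>0$ at two points different from the $\xi_i$. Then $[e^{-\rho u}]=\tilde w\tilde Ee^{-\rho u}(\rho-r/u)$ would have $p'+2$ zeros and tend to $0$ at infinity. So $e^{\rho u}\mathcal Me^{-\rho u}$ would have $p'+2$ zeros. But this is a rational function with a numerator of degree $p'+1$. Hence $r/u$ is monotone. It is positive and tends to $0$, which proves \eqref{monotone}.

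\emph{Step 3: comparison.} Let
\[
D_i(u)=\frac{r(u)-r(\xi_i)}{u-\xi_i},\qquad e_i(u)=r(u)-uD_i(u)=r(\xi_i)-\xi_iD_i(u).
\]
By \eqref{monotone}, $0\le e_i\le r$. Analyticity of $\tilde E$ at $\xi_i$ forces $\gamma_i=\beta_ir(\xi_i)$. Therefore $\sum_i\beta_ir(\xi_i)=a^2$, and $\mathcal M\tilde E=0$ becomes
\begin{equation}\label{riccati}
(a-r)^2-ur'=\sum_i\beta_i\xi_iD_i .
\end{equation}

Fix $\sigma>0$ and $B>2a$. The positive function $\hat E(u)=G_{a,B}(u/\sigma)$ is annihilated by
\[
\hat{\mathcal M}=\partial_u^2+\Bigl(\frac{n-B}{u}+\frac{B}{u-\sigma}\Bigr)\partial_u+\frac{a^2}{u(u-\sigma)} .
\]
If $\hat E_\infty$ is its coefficient of $u^{-a}\log u$ at infinity, then $\hat E(0)/\hat E_\infty=\Upsilon(B,\sigma)$ by \eqref{gauss}. Using \eqref{riccati}, we compute
\begin{align*}
\mathcal R(u):=-u^2(u-\sigma)\frac{\hat{\mathcal M}\tilde E}{\tilde E}
&=\sigma(Br-a^2)-(u-\sigma)\sum_i\beta_i\xi_iD_i\\
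&=B\sigma r-\sum_i\beta_i\bigl(\xi_i(r-e_i)+\sigma e_i\bigr).
\end{align*}
The quantity $\xi_i(r-e_i)+\sigma e_i$ lies between $r\min\{\xi_i,\sigma\}$ and $r\max\{\xi_i,\sigma\}$. So $\mathcal R\ge0$ for $B=B_+(\sigma)$, and $\mathcal R\le0$ for $B=B_-(\sigma)$.

With $\hat w=u^{n-B}|u-\sigma|^B$ we have
\[
\bigl(\hat w\hat E^2(\tilde E/\hat E)'\bigr)'=-\frac{\hat w\hat E\tilde E\,\mathcal R}{u^2(u-\sigma)},
\]
and the differentiated expression vanishes at $u=\sigma$. Hence $\tilde E/\hat E$ is nonincreasing on $(0,\infty)$ if $\mathcal R\ge0$, and nondecreasing if $\mathcal R\le0$. Comparing its limits at $0$ and $\infty$ gives
\[
\Upsilon(B_+(\sigma),\sigma)\le\frac{\tilde E(0)}{E_\infty}\le\Upsilon(B_-(\sigma),\sigma).
\]
With \eqref{reduced}, this proves the bounds in (i). If $\Sigma=\sigma I$, then $B_+(\sigma)=B_-(\sigma)$ and they coincide.

\emph{Step 4: proof of (ii).} The inequalities $\Gamma'(t)/\Gamma(t)\le\log t$ for $t>0$ and $\Gamma'(t)/\Gamma(t)\ge\log(t-1)$ for $t>1$ give
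\begin{equation}\label{gammas}
\frac{\Gamma(B)}{\Gamma(B-a)}\le B^a,\qquad
B^{-a}\le\frac{\Gamma(B-2a)}{\Gamma(B-a)}\le(B-n)^{-a}.
\end{equation}
The first two bounds hold for $B>2a$, and the last for $B>n$. Since $B_+(\sigma_1)=M/\sigma_1$, part (i) with $\sigma=\sigma_1$ gives $\lambda_F\ge\lambda^\circ$.

Now let $2n<\deff$. Take $\sigma=\sigma_p$ and $B=B_-(\sigma_p)=M/\sigma_p$, so that $B\ge\deff/2>n$. Part (i) and \eqref{gammas} give $\lambda_F\le(1-n/B)^{-2a}\lambda^\circ\le\delta^2\lambda^\circ$.

Finally, $\tilde E$ is positive and decreasing, and the eigenvalues of $\Sigma_x$ interlace those of $\Sigma$. So $\psi(x)=\tilde E(\sigma_1)\det\tilde E(\Sigma_x)/\det\tilde E(\Sigma)$ lies between $1$ and $\tilde E(\sigma_1)/\tilde E(\sigma_p)$. For the present $\sigma$ and $B$, the ratio $\tilde E/\hat E$ is nondecreasing and $\hat E(\sigma_p)=1$. By \eqref{gauss} and \eqref{gammas},
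\[
\frac{\tilde E(\sigma_1)}{\tilde E(\sigma_p)}\le\frac{\tilde E(0)}{\tilde E(\sigma_p)}\le\hat E(0)
=\frac{\Gamma(B)\Gamma(B-2a)}{\Gamma(B-a)^2}\le\Bigl(1-\frac nB\Bigr)^{-a}\le\delta .
\]
Together with \eqref{reduced}, this completes the proof. \qed

\end{document}
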